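\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eb}{\mathbf{E}}
\newcommand{\pb}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{On a Sharp Threshold for the Efficiency of\\
Maximum Likelihood in Limiting Change-Plane\\
Models with Large Jumps and Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In change-point models with a compound Poisson limiting likelihood ratio, the
midpoint maximum likelihood estimator becomes efficient as the jump size
$\gamma$ grows. We determine what happens when the change-point is replaced by
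a hyperplane with $d$ unknown coefficients, and $d$ and $\gamma$ both tend to
infinity. We work in the limiting Poisson experiment, with known jump size and
noise density, and with symmetric sub-Gaussian covariates satisfying two
density bounds. Let $\omega$ be the probability that one observation favours
the wrong regime (ties are assumed to have probability zero). We prove that an
asymptotically efficient equivariant maximum likelihood estimator exists if
and only if $\omega d^{3/2}\to0$. For Gaussian noise this means
$\gamma^2-12\ln d+4\ln\ln d\to+\infty$. If $\omega d^{3/2}\to\infty$, every
maximizer of the likelihood has normalized misclassification error
$(1+o(1))\,d$. For standard Gaussian covariates, the efficiency of every
maximum likelihood estimator then tends to a constant close to $0.195$, while
in the critical window maximum likelihood reduces to a Poisson knapsack
problem.
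\end{abstract}

\section{Introduction}

This paper concerns the efficiency of maximum likelihood in non-regular
models. In the theory of Ibragimov and Khasminskii~\cite{IKh}, the limiting
risks of the classical estimators are functionals of the limiting likelihood
ratio. In change-point type models the Bayesian estimators are efficient,
whereas the maximum likelihood estimator (MLE) generally is not. Often it is
not even unique, and one asks whether a good choice among the maximizers
repairs the loss.

Dachian and Negri~\cite{DN} studied this question for the compound Poisson
likelihood ratio of two-phase regression and threshold autoregression. There
the maximizers form an interval, whose midpoint is the estimator proposed
in~\cite{CK} (see also~\cite{Yu}). They found that the efficiency of the
midpoint tends to $1$ as the jump size $\gamma$ tends to infinity. In their
simulations with Gaussian noise the loss is negligible for $\gamma>5$.

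In change-plane models the two regimes are separated by an unknown hyperplane,
and the maximizers form a polytope. Kang et al.~\cite{Kang} proposed two
midpoints of this polytope, one defined by averaging and one by maximizing the
margin, and derived their limit laws in fixed dimension. We show that in high
dimension the conclusion of~\cite{DN} holds only above a sharp threshold for
$\gamma$. Below it the choice of the maximizer has no effect on the error to
first order, and no choice is efficient.

\subsection*{The random field \boldmath$Z_{\gamma,f}$}

Let $Q$ be a probability law on $\RR^d$ and $\kappa=\sqrt{\pi/2}$. Let
$h_i=(t_i,x_i)$ be the points of a Poisson process on $\RR\times\RR^d$ with
intensity $\mu=\kappa\,dt\,Q(dx)$. We observe these points and the responses
$$
Y_i=\varepsilon_i-\gamma\,s_{h_i}(\theta),\qquad
s_h(\theta)=\1\{t<x\cdot\theta\},
$$
where the $\varepsilon_i$ are i.i.d.\ with density $f$ and independent of the
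$h_i$. Only $\theta\in\RR^d$ is unknown. Under $\theta=0$ the likelihood ratio
$Z=Z_{\gamma,f}$ is given by
$$
\ln Z(u)=\sum_{0<t_i<x_i\cdot u}\ln\frac{f(\varepsilon_i+\gamma)}
{f(\varepsilon_i)}+\sum_{x_i\cdot u<t_i<0}\ln\frac{f(\varepsilon_i-\gamma)}
{f(\varepsilon_i)}\,.
$$
For $d=1$ and constant $x_i>0$ this is the process of~\cite{DN}, up to scale.
Fields of this form are the limits, in fixed dimension, of the criteria of
change-plane regression, the parameter being magnified by the sample size $n$
(see~\cite{Kang} for least squares).

We write $|u|$ for the Euclidean norm and put
$$
\|u\|=\mu\{h:s_h(u)\ne s_h(0)\}=\kappa\,\eb|x\cdot u|.
$$
This is the mean number of points of an independent design that $u$ assigns to
the wrong regime. It corresponds to $n$ times the misclassification
probability. If $Q=\cN(0,I_d)$, then $\|u\|=|u|$.

We identify $h_i$ with the hyperplane $\{u:x_i\cdot u=t_i\}$. The field $Z$ is
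constant on the cells cut out by these hyperplanes. Let $\Xi$ be the closure
of the set of its maximizers. If the jumps of $\ln Z$ have no atoms, $\Xi$ is
a single cell. An MLE is any measurable choice $\xi\in\Xi$. The \emph{centroid
MLE} is the centroid of a maximizing cell, ties being broken
lexicographically. The Bayesian (Pitman) estimator, the two risks and the
efficiency are
$$
\zeta=\frac{\int u\,Z(u)\,du}{\int Z(u)\,du}\,,\qquad B=\eb|\zeta|^2,\qquad
M=\eb|\xi|^2,\qquad E=B/M.
$$
An estimator is \emph{equivariant} if replacing every $t_i$ by
$t_i+x_i\cdot v$ adds $v$ to it. Such estimators have constant risk, and
$\zeta$ is the best of them.

\subsection*{The random field \boldmath$Z_\infty$}

If the labels $s_{h_i}(\theta)$ are observed, which corresponds to
$\gamma=\infty$, the likelihood ratio is the indicator $Z_\infty$ of the
\emph{zero cell} $K$, the closed cell containing the origin. Its centroid
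$\zeta_\infty$ is both an MLE and the Bayesian estimator.

This is the local form of learning a half-space without noise. For Gaussian
covariates, Opper and Haussler~\cite{OH} computed the Bayes error
$0.442\,d/n$ by the replica method; the underlying formula, for $n$
proportional to $d$, was proved by Barbier et al.~\cite{Bar}.
Kabluchko~\cite{Kab} proved that for isotropic hyperplanes $K$ has on average
$\sqrt{2\pi/3}\,d^{3/2}(1+o(1))$ facets. That minimizing the number of errors
overfits noisy labels is known from replica computations \cite{GT,EV}. We are
not aware of a previous determination of the noise level at which this begins.

\subsection*{The results of the present paper}

Call an observation \emph{misleading} if its response is more likely under the
wrong label than under the true one. This has probability
$$
\omega=\frac12\int\min\bigl(f(y),f(y+\gamma)\bigr)\,dy .
$$
Under the assumptions of Section~\ref{MR}, we let $d$ and $\gamma$ tend to
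infinity at arbitrary relative rates. The Bayesian estimator then always
behaves as if there were no noise. In contrast, an efficient equivariant MLE
exists if and only if $\omega d^{3/2}\to0$. If $\omega d^{3/2}\to\infty$, all
the maximizers satisfy $\|\xi\|\sim d$, with a constant that depends neither
on $f$ nor on $Q$. The reason is that fitting as many misleading observations
as possible drives the likelihood maximizer to the solution of a linear
program, and the error of such a solution is distribution-free. For Gaussian
covariates we also compute the limiting efficiency and describe the critical
window.

All the statements concern the Poisson experiment above. We do not treat
bounded $\gamma$, or finite samples with growing $d$. The theorems are stated
and deduced from several lemmas in Section~\ref{MR}, and the lemmas are proved
in Section~\ref{PL}.

\section{Asymptotics of \boldmath$Z_{\gamma,f}$}
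\label{MR}

\subsection*{Regularity assumptions}

The density $f$ is fixed and strictly positive, and $f(y+\gamma)\ne f(y)$ for
almost all $y$. The last condition holds for all $\gamma$ if $f$ is strictly
unimodal. As $\gamma\to\infty$ we have
$$
0<\omega\le\beta:=\int\sqrt{f(y)f(y+\gamma)}\,dy\to0 .
$$
The law $Q=Q_d$ is symmetric about the origin and, for some $L$ not depending
on $d$, a vector $x\sim Q$ satisfies:
\begin{itemize}
\item[(A1)] $\eb e^{x\cdot u}\le e^{L|u|^2}$ for all $u$;
\item[(A2)] $x$ has a density bounded by $L^d$;
\item[(A3)] every two-dimensional orthogonal projection of $x$ has density at
least $1/L$ on the centred disc of radius $1/L$.
\end{itemize}
Examples are $\cN(0,I_d)$ and the uniform laws on $[-1,1]^d$ and on the ball
of radius $\sqrt d$, since (A3) holds for all isotropic log-concave
laws~\cite{LV}.

The letters $c$ and $C$ denote positive constants not depending on $d$ or
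$\gamma$. By (A1) and (A3), $c|u|\le\|u\|\le C|u|$. By (A1) and the usual net
argument, a matrix $X$ with at most $d$ independent rows of law $Q$ satisfies
\begin{equation}
\label{op}
\pb\bigl\{|X|_{\rm op}>s\sqrt d\,\bigr\}\le e^{-cs^2d},\qquad s\ge C.
\end{equation}
We write $\cB(r)$ for the centred ball of radius $r$, $P_F$ for the orthogonal
projection on $F$, and $\Phi$ for the standard normal distribution function.
Limits are taken as $d\to\infty$ and $\gamma=\gamma_d\to\infty$, and
``w.h.p.'' means with probability tending to $1$.

\subsection*{The threshold}

Put
$$
\rho=\Bigl(-\sqrt{2\pi}\int_\RR\Phi(t)\ln\Phi(t)\,dt\Bigr)^{-1}\approx0.4417 .
$$

\begin{theorem}
\label{T1}
Let the regularity assumptions hold, and let $d\to\infty$ and
$\gamma\to\infty$.
\begin{itemize}
\item[(i)] If $\omega d^{3/2}\to0$, then $E\to1$ for the centroid MLE.
\item[(ii)] If $\liminf\omega d^{3/2}>0$, then $\limsup E<1$ for every
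sequence of equivariant MLEs.
\item[(iii)] If $\omega d^{3/2}\to\infty$, then for all $k>0$
$$
\eb\sup_{\xi\in\Xi}\Bigl|\frac{\|\xi\|}{d}-1\Bigr|^k\to0 .
$$
If in addition $Q=\cN(0,I_d)$, then $M\sim d^2$ and $E\to\rho^2\approx0.195$
for every sequence of MLEs.
\end{itemize}
\end{theorem}

For standard Gaussian noise $\omega=\Phi(-\gamma/2)$, so the condition in~(i)
reads $\gamma^2-12\ln d+4\ln\ln d\to+\infty$. The proofs use $f$ and $\gamma$
only through the two laws of the response. They therefore apply also to binary
labels flipped with probability $\omega\to0$, where the MLEs are the
minimizers of the number of classification errors.

Replacing $(t_i,x_i)$ by $(-t_i,-x_i)$ when $t_i<0$ does not change the
hyperplanes. Since $Q$ is symmetric, we obtain a Poisson process $\Pi$ of
intensity $2\kappa\,dt\,Q(dx)$ on $\{t>0\}$, and
$$
\ln Z(u)=\sum_{i\in S(u)}\ell_i,\qquad S(u)=\{i:x_i\cdot u>t_i\}.
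$$
The marks $\ell_i$ are i.i.d., nonzero and independent of the hyperplanes,
with $\pb\{\ell_i>0\}=\omega$ and $\eb e^{\ell_i/2}=\beta$. We say that $u$
\emph{crosses} the hyperplanes of $S(u)$. The misleading hyperplanes
($\ell_i>0$) and the others form independent Poisson processes $\Pi^+$ and
$\Pi^-$, and we put $S^\pm=S\cap\Pi^\pm$. Let $K^-$ be the zero cell of
$\Pi^-$ and $\zeta^-$ its centroid. Note that $K^-$ has the law of
$K/(1-\omega)$.

The first lemma counts the sets of hyperplanes that can be crossed together.
Let $\cS(r)$ be the family of all sets contained in $S(u)$ for some
$u\in\cB(r)$. Let $N(v,r)$ be the largest number of hyperplanes separating $v$
from a point of $v+\cB(r)$.

\begin{lemma}
\label{Lcount}
Let the intensity of $\Pi$ be multiplied by $\lambda>0$, and let $z_i\ge0$ be
i.i.d.\ marks with mean $z$. With $\Lambda(m)=C(m+m^{2/3}d^{1/3})$ we have
$$
\eb\sum_{S\in\cS(r)}\prod_{i\in S}z_i\le e^{\Lambda(\lambda zr)}
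\quad\text{and}\quad
\pb\{N(v,r)\ge k\}\le e^{3\Lambda(\lambda r)-k}.
$$
\end{lemma}

\begin{lemma}
\label{Lloc}
There is $R\ge2$ such that for all sufficiently large $\gamma$, including
$\gamma=\infty$, all $d$ and all $r\ge Rd/2$,
$$
\pb\bigl\{Z(u)\ge e^{-|u|}\text{ for some }|u|\ge r\bigr\}\le Ce^{-cr}.
$$
For any $\eta>0$, w.h.p.\ every maximizer crosses at most $\eta d$
hyperplanes.
\end{lemma}

In particular the estimators are well defined, all the moments of
$\sup_\Xi|\xi|/d$ are bounded, and $\Xi$, $K$ and $K^-$ lie in $\cB(Rd)$ with
probability at least $1-Ce^{-cd}$.

Lemma~\ref{Lcount} also gives the following \emph{deletion principle}. Suppose
that for every fixed set $S$ of at most $2\eta d$ marked hyperplanes, some
property of the pair $(S,\Pi)$ fails with probability at most $e^{-cd}$. If
$\eta$ is small enough in terms of $c$, then w.h.p.\ the property holds for
$(S,\Pi\setminus S)$ simultaneously for all $S\in\cS(2Rd)$ with
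$|S|\le2\eta d$. Indeed, membership in $\cS(2Rd)$ depends on $S$ alone. By the
multivariate Mecke formula~\cite{LP} and the lemma with $z=\eta$, the mean
number of exceptions is at most
$e^{-cd}\,\eta^{-2\eta d}\,e^{\Lambda(2R\eta d)}$.

The next lemma describes the near-solutions of a linear program on the zero
cell. Put $W_K(a)=\max_{u\in K}a\cdot u$.

\begin{lemma}
\label{Lvertex}
There is $c_0\in(0,1)$ and, for any $\delta>0$, there are $\delta',c>0$ with
the following property. For large $d$ and any unit vector $a$, with
probability at least $1-e^{-cd}$, we have $W_K(a)\ge c_0d$ and
$$
\bigl|\,\|u\|-d\,\bigr|\le\delta d\quad\text{for all }u\in K\text{ such that }
a\cdot u\ge W_K(a)-\delta'd .
$$
\end{lemma}

An exchange argument shows that below the threshold every maximizer is such a
near-solution. This yields the following lemma.

\begin{lemma}
\label{Lexch}
If $\omega d^{3/2}\to\infty$, then
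$\sup_{\xi\in\Xi}\bigl|\,\|\xi\|/d-1\bigr|\to0$ in probability.
\end{lemma}

Finally we need two lemmas on the Bayesian estimator. The second one recovers
the constant of~\cite{OH}; we include a proof because our order of limits
differs from that of~\cite{Bar}.

\begin{lemma}
\label{Lbayes}
Every equivariant MLE satisfies $M=B+\eb|\xi-\zeta|^2$. For large $\gamma$ we
have $cd^2\le B\le Cd^2$. Moreover,
$$
\eb|\zeta-\zeta_\infty|^2+\eb|\zeta^--\zeta_\infty|^2=o(d^2)
\quad\text{and}\quad\eb\|\zeta_\infty\|\le\frac{d}{2\ln2}\,.
$$
\end{lemma}

\begin{lemma}
\label{Lrho}
If $Q=\cN(0,I_d)$, then $B\sim\rho^2d^2$.
\end{lemma}

Let us deduce Theorem~\ref{T1}. Part~(iii) follows from Lemmas~\ref{Lloc},
\ref{Lexch} and~\ref{Lrho}.

The mean number of misleading hyperplanes meeting $\cB(Rd)$ is
$2\kappa\omega Rd\,\eb|x|\le C\omega d^{3/2}$. In case~(i) w.h.p.\ there are
none, so $\Xi=K$ and $\xi=\zeta_\infty$. The moment bounds give
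$\eb|\xi-\zeta_\infty|^2=o(d^2)$, and Lemma~\ref{Lbayes} gives $E\to1$.

For~(ii), pass to a subsequence along which $\omega d^{3/2}$ has a limit. By
Lemma~\ref{Lbayes} it suffices to bound $\eb|\xi-\zeta_\infty|^2$ or
$\eb|\xi-\zeta^-|^2$ from below by $cd^2$. If the limit is infinite,
part~(iii) gives
$$
\eb\|\xi-\zeta_\infty\|\ge\Bigl(1-\frac1{2\ln2}-o(1)\Bigr)d,
$$
which is enough. Suppose it is finite. By (A1) and (A2),
$c_1\sqrt d\le|x|\le C\sqrt d$ with probability at least $1/2$, for some
$c_1>0$. Hence, with probability bounded away from $0$, exactly one misleading
hyperplane $(t,x)$ meets $\cB(Rd)$, it satisfies these bounds, and
$c_0c_1/4\le td^{-3/2}\le c_0c_1/2$. Condition on this event, which is
independent of $\Pi^-$. By Lemma~\ref{Lvertex} with $a=x/|x|$, w.h.p.\ some
point of $K^-$ crosses this hyperplane. Then $\max Z>1$, and so w.h.p.\
$x\cdot\xi\ge t$ for all $\xi\in\Xi$. On the other hand, $x$ is independent of
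$\zeta^-$ and has a bounded density with respect to $Q$, so
$\eb(x\cdot\zeta^-)^2\le Cd^2$. Thus w.h.p.\
$|\xi-\zeta^-|\ge t/(2|x|)\ge cd$, and Theorem~\ref{T1} is proved.

\subsection*{The critical window}

Now let $Q=\cN(0,I_d)$. For the misleading hyperplanes put
$\tau_i=\sqrt3\,t_i\,d^{-3/2}$. These numbers form a Poisson process on
$\RR_+$ of rate
$$
\nu=\sqrt{2\pi/3}\;\omega\,d^{3/2}.
$$
By~\cite{Kab}, $\nu$ is asymptotically the mean number of misleading facets of
$K$. Consider the knapsack problem
\begin{equation}
\label{knap}
\text{maximize }\sum_{i\in S}\ell_i\text{ over }S\subset\Pi^+
\text{ subject to }q(S):=\sum_{i\in S}\tau_i^2<1 .
\end{equation}
With $g\sim\cN(0,1)$, put
$$
\psi(r,b)=3r^2-\sqrt{2\pi}\,\eb(rg+b)_+^3,\qquad r,b\ge0 .
$$
For $q\in[0,1)$, let $r_-(q)\in[0,1)$ and $r_+(q)\in(1,3/2]$ be the roots of
$\psi(r,0)=3r^2-2r^3=q$. The derivative of $\psi$ with respect to $r^2$ is
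$3-3\sqrt{2\pi}\,\eb(rg+b)_+$, which strictly decreases in $r$. So
$\psi(\cdot,b)$ has a unique maximizer. The maximum decreases continuously and
strictly from $1$ to $-\infty$ as $b$ grows. Let $b_*(q)>0$ be the value of
$b$ at which it equals $q$, and let $r_*(q)$ be the corresponding maximizer.
All these functions are continuous, and $r_-$, $r_*$, $r_+$ tend to $1$ as
$q\to1$.

The \emph{margin} of a point $u$ is $\min_i|t_i-x_i\cdot u|$. Put
$\Xi_S=\{u:S(u)=S\}$.

\begin{theorem}
\label{T2}
Let $f$ satisfy the regularity assumptions and $Q=\cN(0,I_d)$. Let
$d\to\infty$ and $\gamma\to\infty$ with $\nu$ bounded. Then w.h.p.\ the
maximizing cells are exactly the $\Xi_S$ with $S$ solving~\eqref{knap}. For
these $S$, with $q=q(S)$,
$$
\inf_{u\in\Xi_S}\frac{|u|}d=r_-(q)+o_\pb(1),\qquad
\sup_{u\in\Xi_S}\frac{|u|}d\le r_+(q)+o_\pb(1),
$$
and any point $\check\xi$ of largest margin in $\Xi_S$ satisfies
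$|\check\xi|/d=r_*(q)+o_\pb(1)$.

In particular, let the noise be standard Gaussian and
$\gamma^2=12\ln d-4\ln\ln d+s+o(1)$. Let $q_s$ be the value of $q$ at the
solution of~\eqref{knap} when the $\tau_i$ have rate $e^{-s/8}/3$ and the
$\ell_i$ are independent exponential variables. Then $|\check\xi|/d$ converges
to $r_*(q_s)$ in law and with all moments, and the efficiency of $\check\xi$
tends to $\rho^2/\eb\,r_*^2(q_s)$.
\end{theorem}

The value $r_*(0)\approx0.50$ agrees with the replica value for the noiseless
maximal margin classifier~\cite{EV}. We do not determine the law of the
centroid MLE inside the window. The proof uses the following lemma, in which
$$
K^-(b)=\{u:x_i\cdot u\le t_i-bd\text{ for all }i\in\Pi^-\}.
$$

\begin{lemma}
\label{Lgordon}
Let $Q=\cN(0,I_d)$. Fix $b\ge0$, $\delta>0$ and $r\le R$, and let $F$ be a
deterministic subspace of bounded dimension. For large $d$, each of the
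following holds with probability at least $1-e^{-cd}$.
\begin{itemize}
\item[(a)] All $u\in K^-(b)\cap\cB(Rd)$ satisfy
$3|P_Fu|^2/d^2\le\psi(|u|/d,b)+\delta$.
\item[(b)] For a given $v\in F$ with $3|v|^2/d^2\le\psi(r,b)-\delta$, there is
$u\in K^-(b)\cap\cB(rd)$ such that $P_Fu=v$.
\end{itemize}
\end{lemma}

To deduce Theorem~\ref{T2}, consider the misleading hyperplanes that meet
$\cB(2Rd)$, and let $F$ be the span of their normals. Their number is bounded
in probability, and their normals are independent with law proportional to
$|x|\,Q(dx)$. So the Gram matrix of the $x_i/\sqrt d$ tends to the identity.
W.h.p.\ they include all those with $\tau_i<1$. Outside an event of
arbitrarily small probability, the $\tau_i$ stay away from $0$ and the $q(S)$
stay away from $1$. We condition on such configurations of $\Pi^+$. Passing to
a subsequence, we may assume that the number of these hyperplanes is constant
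and that their $\tau_i$ converge.

Let $q(S)<1$ and $\psi(r,b)>\lim q(S)$. For small $\delta$, apply~(b) to
$v=(1+\delta)\sum_{i\in S}t_ix_i/d$. The resulting point crosses the
hyperplanes of $S$ and no other, and $|t_j-x_j\cdot u|\ge cd^{3/2}$ for all
$j\in\Pi^+$. Therefore w.h.p.
\begin{equation}
\label{exist}
\Xi_S\text{ contains a point of norm at most }rd\text{ and margin at least }bd.
\end{equation}

Conversely, a point $u\in\cB(Rd)$ that crosses a set $S\subset\Pi^+$ satisfies
$3|P_Fu|^2/d^2\ge q(S)-o(1)$. Let $\xi$ be a maximizer and $S=S(\xi)$. Then
$\xi$ lies in the zero cell of $\Pi^-\setminus S^-$. By Lemma~\ref{Lloc} and
the deletion principle, assertion~(a) with $b=0$ applies to this cell. Since
$\psi\le1$, we get $q(S^+)<1$ w.h.p. By~\eqref{exist}, $\Xi_{S^+}$ is then
nonempty, and maximality forces $S^-=\emptyset$. Together with~\eqref{exist},
this identifies the maximizing cells.

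By~(a), the points of $\Xi_S$ with margin at least $bd$ satisfy
$\psi(|u|/d,b)\ge q-o_\pb(1)$. For $b=0$, this and~\eqref{exist} give the
assertions on $r_\pm$. For any fixed $b<b_*(\lim q)$, \eqref{exist} shows that
$\check\xi$ has margin at least $bd$, so the inequality applies to it. As
$b\uparrow b_*(q)$, the set $\{r:\psi(r,b)\ge q\}$ shrinks to $r_*(q)$. This
gives the assertion on $\check\xi$.

For Gaussian noise, $\sqrt{2\pi}\,\omega\sim2\gamma^{-1}e^{-\gamma^2/8}$, so
$\nu\to e^{-s/8}/3$. The positive marks have density proportional to
$\exp(-\ell/2-\ell^2/2\gamma^2)$. Hence the data of~\eqref{knap}, restricted
to $\tau_i<1$, converge in total variation, and Lemmas~\ref{Lloc}
and~\ref{Lrho} complete the proof.

\section{Proofs of the lemmas}
\label{PL}

\subsection*{Proof of Lemma~\ref{Lcount}}

Let $V$ be a sum of $k$ independent vectors of law $Q$, and let
$g\sim\cN(0,I_d)$ be independent of $V$. By (A1),
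$$
\eb e^{|V|^2/8kL}=\eb e^{g\cdot V/\sqrt{4kL}}\le\eb e^{|g|^2/4}=2^{d/2},
$$
whence $\eb|V|^k\le\bigl(Ck(d+k)\bigr)^{k/2}$. Any $S\in\cS(r)$ satisfies
$\sum_St_i\le r\bigl|\sum_Sx_i\bigr|$. By the Mecke formula, the mean number
of such sets of size $k\ge1$ is at most
$$
\frac{(2\kappa\lambda)^k}{k!}\,\frac{r^k\,\eb|V|^k}{k!}
\le\frac{(C\lambda r)^k}{k!}\Bigl(1+\frac dk\Bigr)^{k/2}
\le\frac{(C\lambda r/\sigma)^k}{k!}\,e^{\sigma^2d/2}
$$
for any $\sigma\in(0,1]$. In the last step we used
$1+d/k\le\sigma^{-2}(1+\sigma^2d/k)$. Multiplying by $z^k$, summing, and
taking $\sigma=\min\bigl(1,(\lambda zr/d)^{1/3}\bigr)$ gives the first bound.
The second follows from stationarity and Markov's inequality, with $z_i=e$.

\subsection*{Proof of Lemma~\ref{Lloc}}

Choose $c_1$ such that $\|u\|\ge4c_1|u|$, and let $r\ge d$. Take a
$\sigma r$-net of the sphere of radius $r$ with at most $(3/\sigma)^d$ points.
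For a point $v$ of the net, $|S(v)|$ is Poisson with mean $\|v\|$, so
$\pb\{|S(v)|\le2c_1r\}\le e^{-c_1r/2}$. If $\sigma$ is a small constant,
Lemma~\ref{Lcount} gives $\pb\{N(v,2\sigma r)\ge c_1r\}\le e^{-c_1r/2}$. The
set $S(u)$ increases along rays. Hence, for $R$ large and $r\ge Rd/2$,
$$
\pb\bigl\{|S(u)|\le c_1r\text{ for some }|u|\ge r\bigr\}\le Ce^{-cr}.
$$
This settles the case $\gamma=\infty$. For finite $\gamma$,
Lemma~\ref{Lcount} with $z_i=e^{\ell_i/2}/\sqrt\beta$ gives
$$
\pb\bigl\{Z(u)\ge e^{-2m}\text{ and }|S(u)|\ge k\text{ for some }|u|\le2r
\bigr\}\le\beta^{k/2}e^{m+\Lambda(2r)}.
$$
For $m=r$, $k=c_1r$ and small $\beta$ this is at most $e^{-r}$. Summing over
the radii $2^jr$ proves the first assertion. For the second one take $m=0$,
$r=Rd$ and $k=\eta d$, and use $\beta\to0$.

\subsection*{Proof of Lemma~\ref{Lvertex}}

In this proof we freely discard events of probability at most $e^{-cd}$. In
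particular, $K\subset\cB(Rd)$.

\emph{The optimal vertex.} Almost surely $a\cdot u$ is maximized over $K$ at a
unique vertex $w$, which lies on exactly $d$ hyperplanes. List them in random
order. Let $X$ be the matrix with rows $x_i$, and $t$ the vector of the $t_i$.
Then $Xw=t$ and $a=X^\top y$, where all $y_i>0$. By the Mecke formula and the
substitution $t=Xw$, the law of $(X,w)$ is
\begin{equation}
\label{vertex}
\frac{(2\kappa)^d}{d!}\,|\det X|\,e^{-\|w\|}\,
\1\{Xw>0,\ (X^\top)^{-1}a>0\}\;Q^{\otimes d}(dX)\,dw .
\end{equation}
Given $(X,w)$, the other hyperplanes form a Poisson process whose intensity is
restricted to those not crossed by $w$. The indicator in~\eqref{vertex} is
invariant under dilations of $w$. So $\|w\|$ has the Gamma law with shape $d$
and scale $1$, which is a Poisson version of a theorem of Campi and
Garatti~\cite{CG}. We may thus assume $\bigl|\,\|w\|-d\,\bigr|\le\delta d/2$.

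Since $\int e^{-\|w\|}dw\le d!\,(C/\sqrt d)^d$, the density of $X$ with
respect to $Q^{\otimes d}$ is at most $(C/\sqrt d)^d|\det X|$. By Hadamard's
inequality, its $L^2$ norm is at most $C^d$. These two facts and~\eqref{op}
allow us to assume that, for some constant $C_1\ge1$,
\begin{equation}
\label{good}
|X|_{\rm op}\le C_1\sqrt d\qquad\text{and}\qquad|\det X|\ge(\sqrt d/C_1)^d.
\end{equation}
On this event the density of $X$ is at most $C^d$, and
$|y|\ge1/(C_1\sqrt d)$.

\emph{Few multipliers are small.} We use a net argument of the kind employed
for delocalization in random matrix theory~\cite{RV}. Let
$\eta,\sigma\in(0,1/4]$. Suppose that at least $\eta d$ coordinates of $y/|y|$
are at most $\sigma/\sqrt d$. Setting them to zero, we see that $y/|y|$ is
within $2\sigma$ of a point $y'$ of a deterministic set of cardinality at most
$2^d(3/\sigma)^{(1-\eta)d}$. Then $|y'|\ge1/2$, and $X^\top y'$ is within
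$2C_1\sigma\sqrt d$ of the segment $[0,C_1\sqrt d\,a]$. This neighbourhood has
volume at most $C^d\sigma^{d-1}$.

For independent vectors in $\RR^d$ with densities bounded by $m_i$, the
maximum $m$ of the density of the sum satisfies
$m^{-2/d}\ge e^{-1}\sum m_i^{-2/d}$ (see~\cite{BC}). So under $Q^{\otimes d}$
the vector $X^\top y'$ has density at most $(2\sqrt eL)^d$. The event
considered, intersected with~\eqref{good}, therefore has probability at most
$C^d\sigma^{\eta d-1}$. Taking $\sigma=\sigma(\eta)$ small, we may assume that
\begin{equation}
\label{mult}
y_i\ge\frac\sigma{C_1d}\quad\text{for all but at most }\eta d\text{ indices}.
\end{equation}
We may also assume that at most $d/4$ hyperplanes of $\Pi$ have $t_i\le d/20$.
Since $W_K(a)=\sum y_it_i$, the bound~\eqref{mult} with $\eta=1/4$ gives
$W_K(a)\ge c_0d$.

\emph{The near-solutions have a small covering number.} Now let $\eta$ be
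small. Let $F$ be spanned by the right singular vectors of $X$ with singular
values below $\sigma\sqrt d$. By~\eqref{good},
$\sigma^{\dim F}\ge C_1^{-2d}$. Decreasing $\sigma$ if necessary, we get
$\dim F\le\eta d$. Put $\delta'=\sigma^2\eta^2/C_1$.

Let $u\in K$ satisfy $a\cdot u\ge W_K(a)-\delta'd$, and put $z=w-u$. Then
$Xz\ge0$ and $y\cdot Xz\le\delta'd$. By~\eqref{mult},
$(Xz)_i\le\sigma\eta d$ outside a set $I$ of at most $2\eta d$ indices. So
$Xz$ is within $\sigma\eta d^{3/2}$ of $\RR^I$. Consequently $z$ is within
$\eta d$ of the subspace $F+X^{-1}\RR^I$, whose dimension is at most
$3\eta d$. Also $|z|\le2Rd$. Taking nets of these subspaces, we find that all
such $u$ lie within $2\eta d$ of a set $\mathcal V\subset\cB(3Rd)$ determined
by $(X,w)$, with $\ln|\mathcal V|\le C\eta\ln(1/\eta)\,d$.

\emph{The other hyperplanes remove the distant points.} Fix
$\delta_1\in(0,1)$ and condition on $(X,w)$. Let $v\in\mathcal V$ be at
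distance at least $\delta_1d$ from the segment $[0,w]$. A plane through $0$,
$v$ and $w$ contains a unit vector $a'$ such that
$a'\cdot v\ge(a'\cdot w)_++\delta_1d$. If the projection of $x$ on this plane
is within $\delta_1/(16RL)$ of $a'/(2L)$, then
$x\cdot v\ge(x\cdot w)_++\delta_1d/(4L)$. By (A3), the number of the other
hyperplanes crossed by $v$ is thus Poisson with mean at least $c_2d$, where
$c_2>0$ depends on $\delta_1$ but not on $\eta$.

If a point of $K$ is within $2\eta d$ of $v$, this number is at most
$N(v,3\eta d)$, computed for the other hyperplanes. By Lemma~\ref{Lcount},
this has conditional probability at most
$$
e^{-c_2d/8}+e^{3\Lambda(3\eta d)-c_2d/2}.
$$
For $\eta$ small in terms of $\delta_1$, a union bound excludes all such
$v\in\mathcal V$.

Hence every near-solution $u$ is within $(\delta_1+2\eta)d$ of $sw$ for some
$s\in[0,1]$. Taking the scalar product with $a$ gives
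$(1-s)c_0\le\delta'+\delta_1+2\eta$. So $\|u-w\|\le C(\delta_1+\eta)d$, which
is at most $\delta d/2$ if $\delta_1$ and then $\eta$ are chosen small.

\subsection*{Proof of Lemma~\ref{Lexch}}

Fix $\delta>0$, take $\delta'<1$ from Lemma~\ref{Lvertex}, and put
$\alpha=\delta'/(2R)$. For a finite set $S$, let $K_S$ be the zero cell of
$\Pi^-\setminus S$, and let $F_S$ be the span of the $x_i$, $i\in S^+$. Call
$S$ \emph{good} if $K_S\subset\cB(Rd)$ and, for all unit vectors $a\in F_S$:
\begin{itemize}
\item $W_{K_S}(a)\ge c_0d/2$;
\item all $u\in K_S$ with $a\cdot u\ge W_{K_S}(a)-\delta'd/2$ satisfy
$\bigl|\,\|u\|-d\,\bigr|\le2\delta d$.
\end{itemize}
Apply Lemma~\ref{Lvertex}, rescaled by $1-\omega$, to a net of the unit sphere
of $F_S$ with mesh $\min(c_0,\delta')/(4R)$. This net has at most $C^{|S|}$
points. By the deletion principle, if $\eta$ is small then w.h.p.\ all
$S\in\cS(2Rd)$ with $|S|\le2\eta d$ are good.

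Put $k=\omega^{2/3}d$, so that $k\to\infty$ and $k=o(d)$. By
Lemma~\ref{Lcount}, w.h.p.\ no point of $\cB(Rd)$ crosses more than $C_2k$
misleading hyperplanes. Let $A$ be the matrix whose rows are the normals of
the $n=\lceil C_3k\rceil$ misleading hyperplanes with the smallest $t_j$.
W.h.p.\ these $t_j$ are at most $n/\omega$. By~\eqref{op} and (A2), w.h.p.\
also $|A|_{\rm op}^2\le Cd$ and $\sum_{j\le n}|x_j|^2\ge cnd$. For $C_3$
large, it follows that
\begin{equation}
\label{HS}
\sum_{j\le n}|P_{F^\perp}x_j|^2\ge cnd-Cd\dim F\ge kd
\quad\text{whenever }\dim F\le C_2k .
\end{equation}

We work on all these events and on those of Lemma~\ref{Lloc}. Let $\xi$ be a
maximizer, $S=S(\xi)$ and $F=F_S$. Then $S$ is good and $\xi\in K_S$. We claim
that
\begin{equation}
\label{claim}
P_F\xi\notin(1-\alpha)P_FK_S .
\end{equation}
Suppose not. Then there is $v\in(1-\alpha)K_S$ with $P_Fv=P_F\xi$, and $v$
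crosses all of $S^+$.

We first show that some $j\in\Pi^+\setminus S$ satisfies
\begin{equation}
\label{onemore}
x_j\cdot v+\tfrac12\alpha c_0d\,|P_{F^\perp}x_j|>t_j .
\end{equation}
Otherwise $\frac12\alpha c_0d\,|P_{F^\perp}x_j|\le|t_j-x_j\cdot v|$ for all
$j\in\Pi^+$, the left side being zero for $j\in S^+$. Squaring, summing over
$j\le n$ and using~\eqref{HS}, we would get
$$
\tfrac14\alpha^2c_0^2\,k\,d^3\le2n^3/\omega^2+2|Av|^2\le Cd^3,
$$
which contradicts $k\to\infty$.

Put $S'=S^+\cup\{j\}$ and $F'=F_{S'}$. By~\eqref{onemore}, there is
$z\in F'\cap F^\perp$ with $|z|\le c_0d/2$ such that $v+\alpha z$ crosses all
of $S'$. Hence $S'\in\cS(2Rd)$, and $S'$ is good. Since $K_{S'}=K^-$, the
projection $P_{F'}K^-$ contains the ball of radius $c_0d/2$ of $F'$. So
$z=P_{F'}z'$ for some $z'\in K^-\subset K_S$. The point $u=v+\alpha z'$ lies
in $K_S$ by convexity, and it crosses all of $S'$. The hyperplanes of $\Pi^-$
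that it crosses belong to $S$. Thus
$\ln Z(u)\ge\ln Z(\xi)+\ell_j>\ln Z(\xi)$, a contradiction. This
proves~\eqref{claim}.

By~\eqref{claim} and the separation theorem, some unit vector $a\in F$
satisfies
$$
a\cdot\xi>(1-\alpha)W_{K_S}(a)\ge W_{K_S}(a)-\delta'd/2 .
$$
Since $S$ is good, $\bigl|\,\|\xi\|-d\,\bigr|\le2\delta d$.

\subsection*{Proof of Lemma~\ref{Lbayes}}

Here and in the next proof we return to the original data $D$, with design
intensity $\mu$. Let $\pi=Z/\int Z$ be the posterior density. Brackets
$\av\cdot$ denote the average over independent $u,u'$ drawn from $\pi$, and
$p_h=\av{s_h(u)}$. The first two steps apply also when the labels are observed
along with the responses, so that $\pi$ is uniform on $K$.

\emph{Invariance.} Let $T_u$ replace each $t_i$ by $t_i-x_i\cdot u$. Changing
the measure from $\theta=0$ to $\theta=u$ gives
$\eb\,\pi(u)\varphi(T_uD)=\eb\,\pi(-u)\varphi(D)$ for $\varphi\ge0$.
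Integrating over $u$, we obtain the classical identity:
\begin{equation}
\label{shift}
\text{if }\vartheta\text{ is drawn from }\pi,\text{ then }T_\vartheta D
\text{ has the law of }D .
\end{equation}
So an equivariant $\xi$ satisfies $\eb|\xi|^k=\eb\av{|\xi-u|^k}$. For $k=2$
this gives $\eb|\xi|^2=B+\eb|\xi-\zeta|^2$. Applied to the centroid MLE,
together with Lemma~\ref{Lloc}, it gives $\eb\av{|u|^k}\le C_kd^k$. In
particular $B\le Cd^2$. When the labels are observed, $\zeta^-$ is an
equivariant estimator, and hence
$$
\eb|\zeta^--\zeta_\infty|^2=\bigl((1-\omega)^{-2}-1\bigr)\,
\eb|\zeta_\infty|^2=o(d^2).
$$

Since $|p_h-s_h(0)|\le\av{(x\cdot u)^4}/t^4$, we have for all $T>0$
\begin{equation}
\label{tail}
\eb\int_{|t|>Td}|p_h-s_h(0)|^{1/2}\,d\mu\le Cd/T .
\end{equation}
In particular $\eb\int\sqrt{p_h(1-p_h)}\,d\mu\le Cd$. If another family
$\bar p_h$ satisfies~\eqref{tail}, H\"older's inequality on $\{|t|\le Td\}$
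shows that
\begin{equation}
\label{upgrade}
\eb\int(p_h-\bar p_h)^2\,d\mu=o(d)\quad\text{implies}\quad
\eb\int|p_h-\bar p_h|^{1/2}\,d\mu=o(d).
\end{equation}

\emph{An entropy identity.} Let $H(p)=-p\ln p-(1-p)\ln(1-p)$. Let $J(p)$ be
the mutual information between a Bernoulli$(p)$ label and the corresponding
observation, so that $J=H$ when the labels are observed. We prove the
following form of Amari's identity~\cite{Am}:
\begin{equation}
\label{amari}
\eb\int J(p_h)\,d\mu=d .
\end{equation}
Draw $\vartheta$ from $\pi$. Generate further observations with design
intensity $\delta\mu$ and parameter $\vartheta$, and let $\pi'$ be the updated
posterior. By~\eqref{shift} and scaling, $\pi(\vartheta+\cdot)$ has the law of
$\pi$, and $\pi'(\vartheta+\cdot)$ has the law of
$(1+\delta)^d\pi((1+\delta)\,\cdot)$. Given $D$, the information on
$\vartheta$ in the new observations is
$$
I_\delta=\eb\bigl(\ln\pi'(\vartheta)-\ln\pi(\vartheta)\bigm|D\bigr).
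$$
The difference of logarithms has an integrable negative part, because
$\eb\,\pi(\vartheta)/\pi'(\vartheta)\le1$. A difference of two identically
distributed variables with integrable negative part has mean zero, as one sees
by truncation. Hence $\eb I_\delta=d\ln(1+\delta)$. For any set $U$ of finite
measure,
\begin{equation}
\label{info}
\delta e^{-\delta\mu(U)}\int_UJ(p_h)\,d\mu\le I_\delta
\le\delta\int J(p_h)\,d\mu .
\end{equation}
For the left inequality, keep only the event that exactly one new design point
falls in $U$, and use only that observation. The right one is the
subadditivity of information for conditionally independent observations. Take
expectations, divide by $\delta$, let $\delta\to0$ and then enlarge $U$. This
proves~\eqref{amari}.

\emph{Comparison with the noiseless case.} Let $p_h$ refer to the noisy
experiment and $p_h^\infty$ to the one with observed labels. The inequality
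$H(q)\le2\sqrt{q(1-q)}$, applied to the conditional law of a label given its
response, yields $H(p)-J(p)\le2\beta\sqrt{p(1-p)}$. So~\eqref{amari} gives
$$
\eb\int H(p_h)\,d\mu\le d+C\beta d\qquad\text{and}\qquad
\eb\int H(p^\infty_h)\,d\mu=d .
$$
By~\eqref{shift}, up to a common translation, the two posteriors are jointly
distributed as $\pi$ and the uniform law on the cell containing $\vartheta$.
As $\pi$ is constant on cells, the conditional mean of this uniform law given
$D$ is $\pi$. Since $H''\le-4$, it follows that
$$
2\,\eb\int(p_h-p_h^\infty)^2\,d\mu\le
\eb\int\bigl(H(p_h)-H(p_h^\infty)\bigr)\,d\mu\le C\beta d .
$$
Now $x\cdot(\zeta-\zeta_\infty)=\int(p_h-p_h^\infty)\,dt$, so~\eqref{upgrade}
gives $\eb\|\zeta-\zeta_\infty\|=o(d)$. By the moment bounds,
$\eb|\zeta-\zeta_\infty|^2=o(d^2)$.

It remains to bound the error of $\zeta_\infty$. With brackets now referring
to the uniform law on $K$, the inequality $H(p)\ge4\ln2\cdot p(1-p)$ gives, as
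in~\cite{HKS},
$$
\eb\|\zeta_\infty\|=\eb\av{\|u-\zeta_\infty\|}\le\eb\av{\|u-u'\|}
=2\,\eb\int p^\infty_h(1-p^\infty_h)\,d\mu\le\frac d{2\ln2}\,.
$$
Finally, $H(p)\le C\min(p,1-p)^{3/4}$ and
$\eb\av{|u|^2}=2\,\eb|\zeta_\infty|^2$. So~\eqref{amari} and Chebyshev's
inequality give
$$
d\le C\int_\RR\min\bigl(1,\eb|\zeta_\infty|^2/t^2\bigr)^{3/4}dt
\le C\bigl(\eb|\zeta_\infty|^2\bigr)^{1/2}.
$$
Since $\zeta$ is equivariant in the experiment with observed labels too,
$B\ge\eb|\zeta_\infty|^2\ge cd^2$.

\subsection*{Proof of Lemma~\ref{Lrho}}

By Lemma~\ref{Lbayes} we may take $\gamma=\infty$. We keep the notation of its
proof and put
$$
A=\int H(p_h)\,d\mu,\qquad G=\int p_h(1-p_h)\,d\mu=\tfrac12\av{|u-u'|},\qquad
\sigma^2=\av{|u-\zeta|^2}.
$$

The Poincar\'e inequality for Poisson processes~\cite{LP} bounds the variance
of a functional by the mean $\mu$-integral of its squared increment on adding
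one point. With~\eqref{shift} it gives
$$
\Var\ln\vol K\le\eb\int\bigl(p_h\ln^2p_h+(1-p_h)\ln^2(1-p_h)\bigr)\,d\mu\le Cd.
$$
Hence $\Var I_\delta\le4Cd$. By~\eqref{info},
$A/d\ge\delta^{-1}\ln(1+\delta)-o_\pb(1)$ for every $\delta>0$. Since
$\eb A=d$, we get $A/d\to1$ in probability.

Next we show that $|u-u'|$ is close to $2G$. Let $c_{hh'}$ be the covariance
of $s_h$ and $s_{h'}$ under $\pi$. Observing the label of $h'$ lowers
$p_h(1-p_h)$ on average by at least $c_{hh'}^2$. By scaling, the further
observations lower $\eb G$ by exactly $\delta\,\eb G/(1+\delta)$. Arguing as
for the left side of~\eqref{info}, we obtain
$\eb\iint c_{hh'}^2\,d\mu\,d\mu\le\eb G\le Cd$. This double integral equals
$\av{\Gamma^2}$, where
$$
\Gamma(u,u')=\int\bigl(s_h(u)-p_h\bigr)\bigl(s_h(u')-p_h\bigr)\,d\mu .
$$
Put $b=\Gamma(u,u)$ and $b'=\Gamma(u',u')$. Then $|u-u'|=b+b'-2\Gamma$,
$\av b=G$, and $\eb\av{b^2}\le Cd^2$ by Jensen's inequality. For
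$\chi(u)=\sign(b-G)-\av{\sign(b-G)}$ and $\chi'=\chi(u')$ we have
$$
\av{\chi\chi'|u-u'|^2}=-2\,|\av{\chi u}|^2\le0,\qquad
\av{\chi\chi'(b+b')^2}=2\,\av{|b-G|}^2 .
$$
By the Cauchy--Schwarz inequality, the two left sides differ by $O(d^{3/2})$
in $L^1$. Therefore $\eb\av{|b-G|}=o(d)$, and so
$\eb\bigl\langle\bigl||u-u'|-2G\bigr|\bigr\rangle=o(d)$. The average of
$|u-u'|^2$ over $u'$ is $|u-\zeta|^2+\sigma^2$. With the moment bounds, this
gives
\begin{equation}
\label{shell}
\eb\bigl|\sigma-\sqrt2\,G\bigr|=o(d)\qquad\text{and}\qquad B=\eb\sigma^2 ,
\end{equation}
the second relation being~\eqref{shift}.

We conclude as in the theory of random projections~\cite{DF}. Put
$\bar p_h=\Phi\bigl((x\cdot\zeta-t)/\sigma\bigr)$, which
satisfies~\eqref{tail}. The squared $L^2$ distance between the distribution
functions of independent variables $V$ and $\bar V$ is
$\eb|V-\bar V|-\frac12\eb|V-V'|-\frac12\eb|\bar V-\bar V'|$, where primes
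denote independent copies. Applying this for each $x$ and integrating, we get
$$
\int(p_h-\bar p_h)^2\,d\mu=\bigl\langle\sqrt{|u-\zeta|^2+\sigma^2}\,
\bigr\rangle-G-\frac\sigma{\sqrt2}\le\frac\sigma{\sqrt2}-G .
$$
We have $\int H(\bar p_h)\,d\mu=\sigma/\rho$ and
$|H(p)-H(q)|\le2|p-q|^{1/2}$. So~\eqref{shell} and~\eqref{upgrade} give
$\eb|A-\sigma/\rho|=o(d)$. Thus $\sigma/d\to\rho$ in probability, and
$B\sim\rho^2d^2$ by the moment bounds.

\subsection*{Proof of Lemma~\ref{Lgordon}}

We follow the approach to perceptron problems of Stojnic~\cite{St}, and use
Gordon's comparison theorem in the form of~\cite{TOH}. Let $X$, $g$ and $g'$
be independent standard Gaussian arrays of sizes $n\times d$, $n$ and $d$. Let
$U$ and $V$ be compact sets and $m\in\RR^n$. Put
\begin{align*}
\Theta&=\min_{u\in U}\max_{y\in V}\ y\cdot(Xu-m),\\
\Theta'&=\min_{u\in U}\max_{y\in V}\
\bigl(y\cdot(|u|g-m)+|y|\,g'\cdot u\bigr).
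\end{align*}
Then $\pb\{\Theta<s\}\le2\,\pb\{\Theta'\le s\}$ for all $s$. If $U$ and $V$
are convex, then also $\pb\{\Theta>s\}\le2\,\pb\{\Theta'\ge s\}$.

Condition on the $t_i$ of $\Pi^-$ and use the first $n$ of them. Take
$m_i=t_i-bd$ and $V=\{y\ge0,\ |y|\le1\}$. Both values are nonnegative and
almost surely constant for large $n$. Letting $n\to\infty$ and
$s\downarrow0$, we get
$$
\pb\{U\cap K^-(b)\ne\emptyset\}\le2\,\pb\{\Theta'=0\},
$$
and, for convex $U$,
$$
\pb\{U\cap K^-(b)=\emptyset\}\le2\,\pb\{\Theta'>0\}.
$$
Put
$$
T(\varrho)=\Bigl(\frac1d\sum_i(\varrho g_i+b-t_i/d)_+^2\Bigr)^{1/2}.
$$
The inner maximum in $\Theta'$ is at most
$\bigl(d^{3/2}T(|u|/d)+g'\cdot u\bigr)_+$, with equality if $T(|u|/d)>0$.

The sum defining $T$ is compound Poisson with rate proportional to
$(1-\omega)d$, and its jumps have an exponential moment. By Chernoff's bound,
$T^2(\varrho)$ converges, with exponentially small deviation probabilities, to
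$$
\chi(\varrho)=\tfrac13\sqrt{2\pi}\,\eb(\varrho g_1+b)_+^3
=\varrho^2-\psi(\varrho,b)/3 .
$$
Since $T$ is convex on $\RR$, the convergence is uniform on $[0,R]$ in the
same sense. Likewise $|g'|/\sqrt d\to1$ and $|P_Fg'|/\sqrt d\to0$.

For~(a), let $U$ be the set of $u\in\cB(Rd)$ with
$3|P_Fu|^2/d^2\ge\psi(|u|/d,b)+\delta$. On $U$ we have
$|P_{F^\perp}u|^2/d^2\le\chi(|u|/d)-\delta/3$, and
$$
g'\cdot u\ge-|g'|\,|P_{F^\perp}u|-|P_Fg'|\,Rd .
$$
Hence $\Theta'>0$ with probability at least $1-e^{-cd}$.

For~(b), take the convex set $U=\{u\in\cB(rd):P_Fu=v\}$. It contains the point
$$
u=v-\sqrt{r^2d^2-|v|^2}\;\frac{P_{F^\perp}g'}{|P_{F^\perp}g'|}\,,
$$
whose norm is $rd$. Since $r^2-|v|^2/d^2\ge\chi(r)+\delta/3$, we have
$d^{3/2}T(r)+g'\cdot u<0$ with probability at least $1-e^{-cd}$. On this event
$\Theta'=0$, which completes the proof.

\end{document}
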